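# A tight speed–perplexity trade-off for normalized output layers of arbitrary design on random embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax over $D$ classes consults all $D$ class embeddings to return one probability. The spherical and hierarchical softmax return exactly normalized probabilities while consulting far fewer, but they often predict less well. We prove that on a natural task this loss cannot be designed away.

The task is to identify a class from a noisy copy of its random $\pm1$ embedding, of dimension $d\gg\log D$. Its optimal predictor is a softmax, with perplexity about $P_*$. Consider an exactly normalized layer that reads at most $Ad$ bits for each target, that is, $A$ embeddings' worth. It may use a few input-dependent address bits (at most $o(d)$ and $D^{o(1)}$), and a shared store of $D^{1-\varepsilon}d$ bits that holds the network and any bookkeeping. Its computation is unrestricted. We show that the best perplexity of such a layer is $\max\{P_*,D/A\}$, up to a factor $D^{o(1)}$. So the perplexity is essentially at least the speedup $D/A$, even when the softmax has perplexity $D^{o(1)}$.

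The same holds with a network of unlimited size, provided that addresses do not depend on the input and the network outputs at most $P_*/(AD^{\varepsilon})$ bits. Under the same conditions we also find the optimal perplexity when probabilities sum to one only approximately. No complexity assumption is used.

## 1 Introduction

Language models, recommenders and retrieval systems predict one item out of a very large number $D$. Scoring the observed item takes one embedding. Turning that score into a softmax probability takes all of them. Attempts to avoid this cost come in three kinds:

- *Factored layers* write the probability as a product of small decisions. Class-based models [10] and the hierarchical softmax [15] are the standard examples.
- *Layers with bookkeeping* obtain the normalizer from a few maintained statistics of the weights. Vincent, de Brébisson and Bouthillier [20] showed that for the spherical loss family this gives exact losses and gradient updates in time independent of $D$.
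- *Approximate methods* leave the scores unnormalized [2], or sample competing classes. Their sampling distributions are often layers of the first two kinds [4, 5].

The authors of [20] closed by asking what leaving the softmax does to quality, and proposed searching for scalable alternatives. Later experiments found spherical likelihoods competitive with ten classes but worse on large vocabularies, and left the reason open [9]. One could still hope that richer statistics, a learned tree or some new design would be fast, exact and as accurate as the softmax.

We rule this out for random embeddings, in a model that limits how many bits a layer reads and allows any computation on them. Subject to the limits on shared storage, addresses and features in Theorem 1, **no exactly normalized layer beats, by more than a factor $D^{o(1)}$, the one that guesses a block of $A$ classes at random and applies the softmax inside it.** If a normalization error is allowed, one further baseline completes the list of optimal layers.

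The earlier negative results that we know of concern particular architectures, such as trees with randomly placed labels [8] or self-normalized log-linear models [2], or they rest on complexity assumptions [1, 13]. Technically, the closest work is that of Panigrahy, Talwar and Wieder [17] on near neighbor search. From it we borrow the random instance, the use of hypercube expansion, and the union bound over memory contents. A search algorithm, however, has to *find* the right class. Our layer is handed the class and its embedding, so the difficulty must come from normalization alone. Our test of a sum of nonnegative terms against a signed function is in the spirit of lower bounds for linear programs [7].

Section 2 defines the problem and states the theorem. Section 3 proves it when the network is part of the shared store, and Section 4 treats networks of unlimited size. Section 5 gives consequences and examines the assumptions.

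## 2 The problem

### 2.1 Problem definition and setup

#### Mathematical notation

- $[D]=\{1,\dots,D\}$. Asymptotics refer to $D\to\infty$, and inequalities are claimed for large $D$. The numbers $\gamma>0$ and $0<\varepsilon<1$ are constants.
- $\mathbb E_x$ averages over uniform $x\in\{\pm1\}^d$, and $\|\varphi\|_p=(\mathbb E_x|\varphi|^p)^{1/p}$.
- For $J\subseteq[d]$, $\chi_J(x)=\prod_{i\in J}x_i$. The linear operator $T_\alpha$ multiplies $\chi_J$ by $\alpha^{|J|}$.
- $N_\xi(w,x)=\prod_{i=1}^d(1+\xi w_ix_i)$.

#### Prediction task

The rows $w_1,\dots,w_D$ of a matrix $W$ are independent and uniform in $\{\pm1\}^d$, with $d/\ln D\to\infty$. Put
$$\rho=\sqrt{2\gamma\ln D/d},\qquad \beta=\operatorname{artanh}\rho,\qquad N=N_\rho .$$
An example consists of a uniform class $C$ and an input $X$. The input is obtained by flipping each coordinate of $w_C$ independently with probability $(1-\rho)/2$.

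Given $C$, the input has density $N(w_C,\cdot)$ relative to the uniform law. Since $N(w,x)=(1-\rho^2)^{d/2}e^{\beta w\cdot x}$, the true conditional law is
$$p(\cdot\mid x)=\operatorname{softmax}(\beta Wx).$$
For a given $W$, the perplexity of a predictor $q$ is $\exp\mathbb E[-\ln q(C\mid X)]$. We will see that the softmax has perplexity $P_*D^{o(1)}$, where
$$P_*=\max\{1,\ D^{1-\gamma}\}.$$

#### Output layers

An *architecture* is an arbitrary function $f$ with values in $[0,1]$, fixed before $W$ is drawn. A *layer* of this architecture consists of the following data, all of which may depend on $W$ in any way:

- a shared string $g$ of $s$ bits;
- a string $r_{c,v}$ of $Ad$ bits for each class $c$ and address $v\in\{0,1\}^n$, where $A\in[D]$;
- a feature map $x\mapsto z(x)\in\{0,1\}^b$.

The layer predicts $q(c\mid x)=q(c\mid x,z(x))$, where
$$q(c\mid x,z)=\sum_{v}f(c,v,g,r_{c,v},x,z).\tag{1}$$
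We require this sum to be at most one. The *normalization error* of the layer is
$$\Big(\mathbb E_x\max_z\Big(\sum_cq(c\mid x,z)-1\Big)^2\Big)^{1/2},$$
and the layer is *exact* if the error is zero. An exact layer therefore sums to one whatever features it is fed. Here are some examples.

- In a spherical likelihood, $r_c$ is the weight row of class $c$, and $z$ is the last hidden layer. The string $g$ holds the Gram matrix and column sums of the weights. Higher-order Taylor and random-feature layers put other moments in $g$.
- In a hierarchical softmax with any tree, $r_c$ holds the path to $c$ and the weights along it.
- In a decoder that spells out a class identifier, $g$ is the decoder and $r_c$ is the identifier.

All three have $n=0$. Addresses cover hash lookups and routing. For a procedure that uses them, let $v$ list its input-dependent addresses, and let $r_{c,v}$ be everything it reads outside $g$ when it follows that list. Let $f$ be its output if it does request $v$ on these contents, and zero otherwise.

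Total storage, training time and arithmetic are all free. Since $f$ is arbitrary, part of $g$ can even be a program chosen after seeing $W$.

#### Typical pairs

We assume throughout that $n=o(d)$, and put
$$R=2+\frac{n}{\log_2D},\qquad L=\min\{\ln D,\ (\rho^2R)^{-1/4}\},\qquad\lambda=\ln L .$$
Then $\rho^2R\to0$, so $\lambda\to\infty$. Also $\lambda\le\ln\ln D$.

Write $u=w\cdot x-\rho d$. Then $N=N_*e^{\beta u}$, where
$$\ln N_*=\tfrac d2\ln(1-\rho^2)+\beta\rho d=(\gamma+o(1))\ln D.$$
Let $\mathcal T$ be the set of pairs $(w,x)$ with $|u|\le\lambda\sqrt d$. For the pair $(w_C,X)$, the variable $u$ has mean zero and variance at most $d$. Since $\beta\sqrt d=O(\sqrt{\ln D})$,
$$\Pr[(w_C,X)\notin\mathcal T]\le\lambda^{-2},\qquad N=D^{\gamma+o(1)}\ \text{ uniformly on }\mathcal T.\tag{2}$$
Let $\Lambda=D^{\gamma+o(1)}$ be the maximum of $N$ on $\mathcal T$.

### 2.2 The easy part: two baseline layers

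Both baselines have $s=n=b=0$.

**Guessing a block.** Split the classes into fixed blocks of sizes between $A/3$ and $A$. For $c$ in block $B$, set
$$q(c\mid x)=\frac{|B|}{D}\cdot\frac{N(w_c,x)}{\sum_{j\in B}N(w_j,x)}.$$
This layer is exact. Given $(C,w_C,X)$, each $N(w_j,X)$ with $j\ne C$ has mean one. By Jensen's inequality, the log-perplexity averaged over $W$ is at most
$$\mathbb E\ln\Big(\frac{3D}{A}+\frac{D}{N_*e^{\beta u}}\Big)\le\ln\Big(\frac{3D}A+\frac D{N_*}\Big)+\beta\sqrt d=\ln\max\Big\{P_*,\frac DA\Big\}+o(\ln D).\tag{3}$$
The case $A=D$ is the softmax itself.

**Not normalizing.** This baseline uses the familiar concentration of the normalizer for random embeddings [3]. Let $\mu_0$ be $D$ times the uniform measure of $\mathcal T$. By (2), $\mu_0=D^{1-\gamma+o(1)}$. Given a tolerance $\zeta>0$, set
$$q(c\mid x)=\frac{1-\alpha\mu_0}{D}+\alpha\,\mathbf 1_{\mathcal T}(w_c,x),\qquad\alpha=\min\Big\{\frac12,\ \frac1{2\mu_0},\ \frac{\zeta}{\lambda\sqrt{\mu_0}}\Big\}.$$
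This layer reads one row. For fixed $x$, the number of typical rows is binomial with mean $\mu_0$. So the squared normalization error has mean at most $\alpha^2\mu_0\le\zeta^2/\lambda^2$, and the error is at most $\zeta$ with probability $1-o(1)$. The log-perplexity is at most
$$\ln\frac1\alpha+\frac{\ln 2D}{\lambda^2}=\ln\max\Big\{P_*,\frac{D^{(1-\gamma)/2}}{\zeta}\Big\}+o(\ln D).\tag{4}$$

### 2.3 The hard part: no layer does better

**Theorem 1.** *Suppose that $d/\ln D\to\infty$, $n=o(d)$, $sR\le D^{1-\varepsilon}d$ and $0\le\zeta\le1$. Suppose also that either*

*(a) $b=0$, or*

*(b) $n=0$ and $Ab\le D^{1-\gamma-\varepsilon}$.*

*With the convention $1/0=\infty$, put*
$$P=\max\Big\{P_*,\ \min\Big\{\frac{D}{AR},\ \frac{D^{(1-\gamma)/2}}{\zeta}\Big\}\Big\}.$$
*Fix any architecture. With probability $1-o(1)$ over $W$, each of its layers with normalization error at most $\zeta$ satisfies*
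$$\Pr\big[q(C\mid X)>D^{o(1)}/P\big]=o(1),\tag{5}$$
*and has perplexity at least $PD^{-o(1)}$. The $o(1)$ terms do not depend on the architecture or the layer.*

*If $n\le D^{o(1)}$, then with probability $1-o(1)$ one of the two baselines has error at most $\zeta$ and perplexity at most $PD^{o(1)}$.*

For exact layers with $n\le D^{o(1)}$, the optimum is thus $\max\{P_*,D/A\}$, up to a factor $D^{o(1)}$.

## 3 A lower bound when the network is part of the shared store

The idea is as follows. If the probability of $c$ rises when $x$ resembles $w_c$, other terms must fall to keep the total at one. A term can respond in this way to only about $A$ rows, and it cannot fall below zero. The terms have total mass one, so about $A$ units of compensation must be divided among $D$ classes.

Low-degree statistics, such as the Gram matrix of [20], do respond to all rows at once. We therefore begin with a test of resemblance that is orthogonal to them.

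### 3.1 Building a test kernel with no low-degree part

Set
$$\ell=\Big\lceil\frac{3\ln D}{\lambda}\Big\rceil,\quad m=\lceil\lambda\ln D\rceil,\quad\tau=\frac1{2\beta d},\quad\theta=\sqrt{\ell/d},\quad\rho_1=\rho+2m\tau .$$
Then $\rho_1=O(\lambda\rho)$, $\theta=\Theta(\rho/\sqrt\lambda)$ and $\rho\sqrt R\le L^{-2}$. Hence
$$2\theta\le\rho\le\tfrac12,\qquad\rho_1/\theta=O(\lambda^{3/2}),\qquad L\rho_1\sqrt R\le1,\qquad3L^{-\ell-1}\le D^{-3}.\tag{6}$$

Define two nonnegative kernels
$$F=N\cos^{2m}(\tau u),\qquad H=N_{2\theta}+N_{-2\theta}.$$
Let $e_j(w,x)=\sum_{|J|=j}\chi_J(w)\chi_J(x)$, so that $N_\xi=\sum_j\xi^je_j$. As $F+H$ depends only on $w\cdot x$, it has an expansion $\sum_jk_je_j$ with real coefficients. Our test kernel is
$$K=\sum_{j>\ell}k_je_j .$$
It satisfies $\mathbb E_xK(w,x)=0$, and $\|K\|:=\|K(w,\cdot)\|_2$ does not depend on $w$.

**Lemma 2.** *There are $1\le\kappa\le D^{o(1)}$ and $D^{-o(1)}\le\omega\le1$ such that:*

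1. *$|k_j|\le3\rho_1^j$ for all $j$;*
2. *$K\ge F-\kappa$ everywhere;*
3. *$F\ge\omega N$ on $\mathcal T$;*
4. *$\|K\|\le D^{\gamma/2+o(1)}$.*

**Proof of 1.** The function $\cos^{2m}(\tau u)$ is a combination of exponentials $e^{\mathrm i\psi\,w\cdot x}$ with $|\psi|\le2m\tau$, and the moduli of its coefficients sum to one. For $y=\pm1$,
$$(1+\rho y)e^{\mathrm i\psi y}=(\cos\psi+\mathrm i\rho\sin\psi)+y\,(\rho\cos\psi+\mathrm i\sin\psi).$$
The two brackets have moduli at most $1$ and $\rho_1$. Multiplying over coordinates shows that the coefficient of $e_j$ in $F$ has modulus at most $\rho_1^j$. Its coefficient in $H$ has modulus at most $2(2\theta)^j\le2\rho_1^j$.

**Proof of 2.** For complex $\xi$ with $|\xi|=\theta$ we have $|1+\xi y|^2\le\exp(2y\operatorname{Re}\xi+\theta^2)$. Cauchy's estimate for the polynomial $\xi\mapsto N_\xi$ therefore gives
$$|e_j|\le\theta^{-j}\exp(\theta|w\cdot x|+\ell/2).$$
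Since $\ln(1+a)\ge a-a^2$ for $|a|\le\frac12$, we also have $H\ge\exp(2\theta|w\cdot x|-4\ell)$. Using $\rho_1/\theta\ge2$,
$$\Big|\sum_{j\le\ell}k_je_j\Big|\le6(\rho_1/\theta)^\ell e^{5\ell/2}\sqrt H\le H+\kappa,\qquad\kappa:=9(\rho_1/\theta)^{2\ell}e^{5\ell}.$$
Subtracting this part from $F+H$ gives $K\ge F-\kappa$. By (6), $\ln\kappa=O(\ell\ln\lambda)=o(\ln D)$.

**Proof of 3.** On $\mathcal T$ we have $|\tau u|\le1$, and $\cos a\ge e^{-a^2}$ for $|a|\le1$. So we can take $\omega=\exp(-2m\tau^2\lambda^2d)=e^{-O(\lambda^3)}$.

**Proof of 4.** Removing Fourier levels does not increase the norm, so $\|K\|\le\|F\|_2+\|H\|_2$. First, $\|H\|_2\le2(1+4\theta^2)^{d/2}\le2e^{2\ell}=D^{o(1)}$. Next,
$$\|F\|_2^2=N_*\,\mathbb E\big[e^{\beta u}\cos^{4m}(\tau u)\big],$$
where $x$ now has density $N(w,\cdot)$. When $|\tau u|\le\pi/2$, the bound $\cos a\le e^{-a^2/2}$ shows that the integrand is at most
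$$\exp(\beta u-2m\tau^2u^2)\le\exp\frac{\beta^4d^2}{2m}=D^{O(1/\lambda)}.$$
The remaining event is $|u|>\pi\beta d$. Hoeffding's inequality bounds its probability by $2e^{-\pi^2\beta^2d/2}$, and Hoeffding's lemma gives $\mathbb Ee^{2\beta u}\le e^{2\beta^2d}$. By Cauchy–Schwarz, this event contributes at most $\sqrt2$ to the expectation. ∎

### 3.2 Showing that a fixed function rarely responds to a row

For $\varphi:\{\pm1\}^d\to[0,1]$, write $\bar\varphi=\mathbb E_x\varphi$ and $K\varphi(w)=\mathbb E_x[K(w,x)\varphi(x)]$. Say that $\varphi$ *marks* $w$ if
$$\bar\varphi\ge D^{-R}\quad\text{and}\quad|K\varphi(w)|>\bar\varphi/D .$$
Put $\Delta=\ln D/(L^2\rho_1^2R)$. By (6) and $\rho_1=O(\lambda\rho)$,
$$\Delta\ge\ln D,\qquad\Delta\ge(d/R)\,D^{-o(1)}.\tag{7}$$

**Lemma 3.** *A fixed $\varphi$ marks a uniform $w$ with probability at most $e^{-\Delta}/D$.*

**Proof.** We use Bonami's hypercontractive inequality [6, 16]: if $1<p'\le p$ and $\alpha^2\le(p'-1)/(p-1)$, then $\|T_\alpha\varphi\|_p\le\|\varphi\|_{p'}$ for every real function $\varphi$ on the cube.

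Assume $\bar\varphi\ge D^{-R}$, since otherwise nothing is marked. Let $\alpha_1=L\rho_1\sqrt R$, $\alpha_2=R^{-1/2}$ and $p=1+\alpha_1^{-2}\ge2$. As an operator,
$$K=T_{\alpha_1}\,\mathcal M\,T_{\alpha_2},$$
where $\mathcal M$ removes the Fourier levels $j\le\ell$ and multiplies level $j>\ell$ by $k_j/(L\rho_1)^j$. By Lemma 2 and (6), these multipliers have modulus at most $D^{-3}$. Applying Bonami's inequality twice,
$$\|K\varphi\|_p\le D^{-3}\|T_{\alpha_2}\varphi\|_2\le D^{-3}\|\varphi\|_{1+1/R}\le D^{-3}\bar\varphi^{\,R/(R+1)}\le D^{-2}\bar\varphi .$$
Markov's inequality now bounds the probability by $D^{-p}=e^{-\Delta}/D$. ∎

### 3.3 Bookkeeping: setting aside the rows that shared data can describe

Consider a family of functions $\varphi_{G,i}:\{\pm1\}^d\to[0,1]$, fixed before $W$ is drawn. The shared index $G$ takes at most $e^S$ values, and the local index $i$ takes at most $e^{3Ad}$. Put $t=\lceil6Ad/\Delta\rceil$. By (7), $t\le AR\,D^{o(1)}$.

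**Lemma 4.** *With probability at least $1-2/D$ over $W$, both of the following hold.*

1. *For each $G$ there is $I_G\subseteq[D]$ with $|I_G|\le2S/\Delta+2$, such that each $\varphi_{G,i}$ marks fewer than $t$ rows outside $I_G$.*
2. *For every $I\subseteq[D]$, $\ \big\|\sum_{j\notin I}K(w_j,\cdot)\big\|_2\le\sqrt D\,(\|K\|+1)$.*

The greedy step below is a simple form of the density-restoring arguments of communication complexity [11].

**Proof of 1.** Start with $I_G$ empty. While some $\varphi_{G,i}$ marks at least $t$ rows outside $I_G$, add $t$ of them to $I_G$. Let $k$ be the least integer with $kt\ge2S/\Delta+2$.

If the process lasts $k$ rounds for some $G$, there are $k$ local indices and $kt$ distinct rows, each marked by a specified function. Distinct rows are independent. By Lemma 3 and a union bound, this event has probability at most
$$e^{S}\,e^{3Adk}\,D^{kt}\,(e^{-\Delta}/D)^{kt}\le e^{S-kt\Delta/2}\le e^{-\Delta}\le1/D.$$
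Otherwise every process stops with $|I_G|\le(k-1)t<2S/\Delta+2$.

**Proof of 2.** For $j\ne j'$, the inner product of $K(w_j,\cdot)$ and $K(w_{j'},\cdot)$ is
$$\sum_{|J|>\ell}k_{|J|}^2\,\chi_J(w_j)\chi_J(w_{j'}).$$
For $|J|>\ell$ we have $|k_{|J|}|\le D^{-3}$, so its second moment is $\sum_{|J|>\ell}k_{|J|}^4\le D^{-6}\|K\|^2$. The sum of the absolute values of all these inner products therefore has mean at most $\|K\|/D$. It is at most $\|K\|+1$ with probability at least $1-1/D$. In that case, for every $I$, the squared norm is at most $D\|K\|^2+\|K\|+1\le D(\|K\|+1)^2$. ∎

Call $W$ *good* for the family if both conclusions hold.

### 3.4 Using the normalization constraint

**Proposition 5.** *Let $W$ be good and fix $G$. For each pair $(c,v)$, choose any function $\varphi_{c,v}$ among the $\varphi_{G,i}$, and put $\varphi_c=\sum_v\varphi_{c,v}$. If $\|\sum_c\varphi_c-1\|_2\le\zeta\le1$, then*
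$$\mathbb E\big[\mathbf 1_{\mathcal T}(w_C,X)\,\mathbf 1_{C\notin I_G}\,\varphi_C(X)\big]\le\Gamma:=\frac{(2t+5)\kappa+\zeta\sqrt D\,(\|K\|+1)}{\omega D}.$$

**Proof.** Let $\Psi(x)=\sum_{j\notin I_G}K(w_j,x)$. It has mean zero, so by Cauchy–Schwarz
$$\sum_{c,v}\mathbb E_x[\Psi\varphi_{c,v}]=\mathbb E_x\Big[\Psi\Big(\sum_c\varphi_c-1\Big)\Big]\le\zeta\sqrt D\,(\|K\|+1).\tag{8}$$

We now bound each term on the left from below. For $\varphi=\varphi_{c,v}$, we have $\mathbb E_x[\Psi\varphi]=\sum_{j\notin I_G}K\varphi(w_j)$. Because $\varphi\ge0$, Lemma 2 gives
$$K\varphi(w_j)\ge\mathbb E_x[F(w_j,x)\varphi(x)]-\kappa\bar\varphi\ge-\kappa\bar\varphi.\tag{9}$$
For $j=c$ we always use the first of these bounds. There are two cases.

- If $\bar\varphi<D^{-R}$, use the second bound for all other rows. The negative contributions total at most $\kappa D^{1-R}$.
- Otherwise use it only for the other marked rows, of which there are fewer than $t$. Each unmarked row contributes at least $-\bar\varphi/D$. The negative contributions total at most $(t+2)\kappa\bar\varphi$.

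There are $D2^n=D^{R-1}$ pairs $(c,v)$, and $\sum_{c,v}\bar\varphi_{c,v}\le1+\zeta\le2$. Therefore
$$\sum_{c,v}\mathbb E_x[\Psi\varphi_{c,v}]\ge\sum_{c\notin I_G}\mathbb E_x[F(w_c,x)\varphi_c(x)]-(2t+5)\kappa .$$
The expectation in the statement equals $\frac1D\sum_{c\notin I_G}\mathbb E_x[\mathbf 1_{\mathcal T}(w_c,x)N(w_c,x)\varphi_c(x)]$. The claim follows from (8) and $\mathbf 1_{\mathcal T}N\le F/\omega$. ∎

### 3.5 Putting it all together: proof of Theorem 1 in case (a)

Put
$$U=\lambda\Gamma\le D^{o(1)}\Big(\frac{AR}{D}+\zeta D^{(\gamma-1)/2}\Big).$$
Take $G=g$, $i=(c,v,r)$ and $\varphi_{G,i}(x)=f(c,v,g,r,x)$. There are $D2^{n+Ad}\le e^{3Ad}$ local indices. We can take $S=s$, so $|I_G|=o(D)$ by (7). For good $W$ and every layer with error at most $\zeta$, Proposition 5 and Markov's inequality give
$$\Pr[q(C\mid X)>U]\le\lambda^{-2}+\frac{|I_G|}{D}+\frac1\lambda=o(1).\tag{10}$$

Separately, for every $W$ and every such layer,
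$$\mathbb E[\mathbf 1_{\mathcal T}(w_C,X)\,q(C\mid X)]\le\frac\Lambda D\,\mathbb E_x\sum_cq(c\mid x)\le\frac{2\Lambda}D .$$
So on a $1-o(1)$ fraction of examples,
$$q(C\mid X)\le\min\{1,\ 2\lambda\Lambda/D,\ U\}\le D^{o(1)}/P.$$
This is (5). Since $-\ln q\ge0$ and $1\le P\le D$, the log-perplexity is at least $\ln P-o(\ln D)$.

**Proof that the bound is attained.** Let $Y\ge0$ be the log-perplexity of the block layer, and let $V=\ln\max\{P_*,D/A\}\le\ln D$. The bound just proved, with $s=n=\zeta=0$, gives $\mathbb E(V-Y)_+=o(\ln D)$. Together with (3), this gives $\mathbb E(Y-V)_+=o(\ln D)$. Thus $Y=V+o(\ln D)$ with probability $1-o(1)$. Taking $A=D$ confirms that the softmax has perplexity $P_*D^{o(1)}$. When $R=D^{o(1)}$, the smaller of (3) and (4) is $\ln P+o(\ln D)$. ∎

## 4 Generalizing to features from a network of unlimited size

In case (b), the features can depend on all of $W$. They could, for instance, report the softmax normalizer. The functions $q(c\mid\cdot)$ then no longer come from a small family.

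Normalization, however, must also hold for *wrong* features. We will replace the true features by features simulated from a small sample of classes. The method is related to the removal of Merlin's message in communication complexity [12], and the sample is chosen by the pinning argument of [14, 18].

Assume $b\ge1$, and drop the index $v$ since $n=0$. For each $W$, select a layer with error at most $\zeta$ that maximizes $\Pr[q(C\mid X)>U\mid W]$. There are finitely many layers, and the error constraint does not involve $W$. If no layer meets it, there is nothing to prove.

Now $g$ and the $r_c$ are functions of $W$, and $Z=z(X)$ is a function of $(W,X)$. By Markov's inequality, it suffices to show that $\Pr[q(C\mid X)>U]=o(1)$ with $W$ random too.

### 4.1 Simulating the features

Let $M=\lceil D^{\gamma+\varepsilon/2}b\rceil$. In the *null experiment*, $W,X,C,C_1,\dots,C_M$ are independent and uniform. The *real experiment* has density $N(w_C,X)$ relative to the null one. In it, $W$ is still uniform, and given $(W,C_1,\dots,C_M)$ the pair $(C,X)$ follows the task.

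Put $Y_c=(c,w_c,r_c)$ and $G_j=(g,Y_{C_1},\dots,Y_{C_j})$. In the null experiment, the chain rule for mutual information gives
$$\sum_{j=0}^{M-1}\mathrm I(Z;Y_{C_{j+1}}\mid X,G_j)\le\mathrm H(Z)\le b .$$
Replacing $C_{j+1}$ by $C$ does not change the $j$-th term. So for some fixed $j<M$, the variable $G=G_j$ satisfies
$$\mathrm I(Z;Y_C\mid X,G)\le b/M.$$

Let $\mu(\cdot\mid X,G)$ and $\nu(\cdot\mid X,G,Y_C)$ be the conditional laws of $Z$ in the null experiment, defined arbitrarily on events of probability zero. The density $N(w_C,X)$ is a function of $(X,Y_C)$. Hence $\nu$ is also the conditional law of $Z$ in the real experiment. This density is at most $\Lambda$ on $\mathcal T$, so
$$\mathbb E_{\rm real}\big[\mathbf 1_{\mathcal T}\,\mathrm{KL}(\nu\,\|\,\mu)\big]\le\Lambda\,\mathbb E_{\rm null}\,\mathrm{KL}(\nu\,\|\,\mu)\le\frac{\Lambda b}M=o(1).$$
By Pinsker's and Jensen's inequalities,
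$$\mathbb E_{\rm real}\big[\mathbf 1_{\mathcal T}\,\|\nu-\mu\|_{\rm TV}\big]=o(1).\tag{11}$$

### 4.2 Putting it all together: proof of Theorem 1 in case (b)

For each possible value of $G$, whose first component is $g$, define
$$\varphi_{G,(c,r)}(x)=\sum_z\mu(z\mid x,G)\,f(c,g,r,x,z).$$
This family depends on the architecture and on our selection rule, but not on the realization of $W$. Lemma 4 applies to it with
$$S=s+3AdM\le7D^{1-\varepsilon/2}d .$$
So $|I_G|=o(D)$, uniformly in $G$.

For the realized $G$ and $r_c$, write $\varphi_c=\varphi_{G,(c,r_c)}$. At every $x$,
$$\Big|\sum_c\varphi_c(x)-1\Big|\le\max_z\Big|\sum_cq(c\mid x,z)-1\Big|,$$
so the hypothesis of Proposition 5 holds.

The set $\{z:f(C,g,r_C,X,z)>U\}$ is determined by $(X,G,Y_C)$. Its $\mu$-measure is at most $\min\{1,\varphi_C(X)/U\}$. We use (2) and (11), and then apply Proposition 5 conditionally on $(W,C_1,\dots,C_M)$:
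$$
\begin{aligned}
\Pr[q(C\mid X)>U]&\le o(1)+\mathbb E_{\rm real}\big[\mathbf 1_{\mathcal T}\min\{1,\varphi_C(X)/U\}\big]\\
&\le o(1)+\frac2D+\frac{2S/\Delta+2}{D}+\frac\Gamma U=o(1).
\end{aligned}
$$
This replaces (10). The rest of Section 3.5 applies unchanged. ∎

## 5 Consequences and the role of the assumptions

### 5.1 Layers whose cost is independent of the output size

Take $d=\lceil\ln^2D\rceil$. Consider an exact layer with $n=0$ whose reads and features are polynomial in $d$. This includes every spherical likelihood of polynomial width and precision.

- For $\gamma=0.99$, the softmax has perplexity $D^{0.01+o(1)}$. By case (b), the layer has perplexity $D^{1-o(1)}$, whatever network produces its features.
- For $\gamma=1$, the softmax has perplexity $D^{o(1)}$. By case (a), the layer has perplexity $D^{1-o(1)}$ whenever its network and bookkeeping fit in $D^{0.99}$ bits.

A uniform guess has perplexity $D$. The shared statistics that make the algorithm of [20] fast therefore cannot be enriched, within this budget, to improve on that exponent.

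### 5.2 Sampling competing classes

Kernel-based and tree-based layers are also used as proposals for sampled training [4, 5, 19]. Theorem 1 limits them too.

**Corollary 6.** *Assume the hypotheses of Theorem 1, with $\zeta=0$ and $n\le D^{o(1)}$. With probability $1-o(1)$ over $W$, every exact layer $q$ of the architecture admits sets $B_x\subseteq[D]$ with*
$$\mathbb E\,p(B_X\mid X)=1-o(1),\qquad q(B_x\mid x)\le AP_*D^{-1+o(1)}\ \text{ for all }x.$$

**Proof.** By Markov's inequality, $\sum_{j\ne C}N(w_j,X)\le\lambda D$ with probability $1-o(1)$ over $(W,C,X)$. With (2), this gives $p(C\mid X)\ge p_0$ with probability $1-o(1)$, for some $p_0=D^{-o(1)}/P_*$. The same then holds conditionally on all but an $o(1)$ fraction of matrices $W$.

Let $B_x=\{c:p(c\mid x)\ge p_0,\ q(c\mid x)\le U\}$. The first claim follows from (10) and its counterpart in Section 4.2. The second follows from $|B_x|\le1/p_0$. ∎

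To hit this set with constant probability, one needs $D^{1-o(1)}/(AP_*)$ draws from $q$. At $A$ rows per draw, that is $D^{1-o(1)}/P_*$ rows. Uniform sampling spends no more than this, up to $D^{o(1)}$, to hit a set of $P_*$ classes.

### 5.3 Measuring the normalization error on the data

For $\gamma<1$ and $\zeta\le\frac12$, the lower bound also holds if the error is averaged over the law of $X$ instead of the uniform law.

To see this, note that $X$ has density $\frac1D\sum_jN(w_j,x)$. For fixed $x$, the variables $\mathbf 1_{\mathcal T}N(w_j,x)$ are independent, are bounded by $\Lambda$, and have mean $1-o(1)$. By the Chernoff and Markov inequalities, with probability $1-o(1)$ over $W$ the density is at least $\frac12$ outside an $\exp(-D^{\Omega(1)})$ fraction of inputs.

The pointwise error is at most $D$. So the error under the uniform law is at most $\sqrt2\,\zeta+\exp(-D^{\Omega(1)})$, which changes $P$ by at most a constant factor.

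### 5.4 Why the budgets are needed

If any one of the three limits is removed, an exact layer with $A=1$ reaches perplexity $P_*D^{o(1)}$.

- **Shared store.** With $s=Dd$, store $W$ and compute the softmax.
- **Addresses.** With $n=d$, use $x$ as the address. Store the numbers $\frac12(p(c\mid x)+1/D)$, rounded to $d$ bits so that they still sum to one.
- **Features.** For $\gamma<1$ and a suitable $b=D^{1-\gamma+o(1)}$, let $z$ list up to $1+\lambda\mu_0$ classes $c$ with $(w_c,x)\in\mathcal T$. The list contains $C$ with probability $1-o(1)$. Read every possible $z$ as a nonempty list. Spread half the mass over the list and half over all classes.

## 6 Conclusion and future work

For random embeddings of dimension $d\gg\log D$, and within the budgets of Theorem 1 with $n\le D^{o(1)}$, we have determined the optimal perplexity exponent over all output layers, at every reading cost and every normalization error up to one. Exact normalization makes the perplexity essentially at least as large as the speedup. For $\gamma<1$, a normalization error of about $P_*^{-1/2}$ removes this penalty.

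The result has limits. It concerns probabilities, so a fast layer may still rank classes well, and non-probabilistic spherical losses are not covered. It assumes finite-precision parameters and a reading budget that holds for every target. It is asymptotic, and structured embeddings or skewed class frequencies may be easier.

Three cases remain open: feature lengths between $P_*/A$ and $P_*$, unlimited networks combined with input-dependent addresses, and dimension $d=\Theta(\log D)$.
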